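\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\indeg}{indeg}

\title{When Are Residuals Free?\\ The Hypothesis Complexity of Every GELU Architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Liu and Tao argued that identity residual connections do not increase the hypothesis complexity of a neural network. Their evidence is a comparison of upper bounds. A proof also needs a lower bound for the particular network that receives the connections. This paper determines the hypothesis complexity, up to logarithmic factors, of every single-output feedforward architecture with a GELU, SiLU or Mish activation. The weights are bounded, while the inputs and biases are unrestricted. Let $\Psi$ be the sum, over all weights, of the length of the longest path from that weight to the output. We prove that the log covering number and the margin dimension are $\widetilde\Theta(\Psi)$ on every directed acyclic graph, and that the optimal margin-based generalization bound is $\widetilde\Theta(\sqrt{\Psi/n})$. The upper bounds still hold after arbitrarily many identity connections are added. Hence these connections raise the complexity by at most a polylogarithmic factor, whatever the architecture. This depends on the dip in the graph of the activation. For every monotone rectifier, including ReLU and softplus, identity connections can raise the margin dimension from at most $2$ to the order of the squared depth.
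\end{abstract}

\section{Introduction}

Residual connections \cite{resnet} are part of almost every modern deep network. An identity connection has no parameter, but it creates a loop in the underlying graph, and a sequence of loops creates exponentially many paths. He, Liu and Tao \cite{hlt} asked whether this makes the hypothesis space more complex. They split a network into a stem and a set of vines, and they bounded its covering number by a product with one factor for each weight matrix. Since an identity vine contributes no factor, they suggested that it is free. They also noted that vines may change the factors of the stem, and left this cross-influence as an open problem.

To settle the question, one must compare an upper bound for the network with vines against a \emph{lower} bound for the same network without them. The known nearly tight lower bounds concern specially designed or fully connected ReLU networks. For the smooth activations now in common use, such as GELU \cite{gelu}, SiLU \cite{silu} and Mish \cite{mish}, there is a further obstacle. The available upper bounds either depend on the size of the data or are quadratic in both the number of weights and the number of neurons.

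In this paper, we prove both bounds for these activations. For a network on a directed acyclic graph $G$, let $h(v)$ be the length of the longest path from the node $v$ to the output, and put
\begin{equation}\label{eq:psi}
\Psi(G)=\sum_v \indeg(v)\,\bigl(h(v)+1\bigr).
\end{equation}
We show that $\Psi(G)$ is the hypothesis complexity up to logarithmic factors. Nothing is assumed about the widths, the sparsity pattern or the input dimension. Identity vines leave the upper bound unchanged, whereas a simple example shows that they can be very costly under a monotone activation. The answer is therefore as follows.
\begin{quotation}
{\it With GELU, SiLU or Mish, identity vines are free on every architecture, up to logarithmic factors. With a monotone rectifier, they are not.}
\end{quotation}

Most of the work is in the lower bound. An arbitrary graph has no spare neurons with which to address a memory or copy a signal. We show that it can nevertheless store almost one real number per edge. We then use the dip of the activation to read many bits of each number along a single path.

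Section \ref{sec:related} discusses earlier work, and Sections \ref{sec:prelim} and \ref{sec:framework} introduce the tools and the model. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Section \ref{sec:conclusion} describes what remains open.

\section{Related Works}\label{sec:related}

He et al.\ \cite{hlt} adapt the spectrally normalized bound of Bartlett, Foster and Telgarsky \cite{bft} to residual networks. Graf et al.\ \cite{graf} give a modular version that also treats convolutions. These norm-based bounds grow with the norm of the data and with a product of Lipschitz constants. Our bounds contain neither quantity but do count parameters, so the two kinds are complementary.

The closest work is that of Bartlett, Harvey, Liaw and Mehrabian \cite{bhlm}. For piecewise linear activations, they bound the VC dimension by $O(W\bar L\log W)$, where $W$ is the number of parameters and $\bar L$ is an average depth. If the layers are defined by the distance to the output, $W\bar L$ equals $\Psi$ up to a constant factor. For given $W$ and depth $L$, they also construct one ReLU architecture with VC dimension $\Omega(WL\log(W/L))$. We extend their upper bound, at a positive margin, to smooth rectifiers, and we prove a lower bound for \emph{each} architecture. The layerwise partition of the parameter space and the idea of extracting bits from a parameter come from \cite{bmm,bhlm}.

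Karpinski and Macintyre \cite{km} bound the VC dimension of networks with $U$ sigmoidal or Pfaffian neurons by $O(W^2U^2)$, with no constraint on the weights. Haussler \cite{haussler} obtains covering bounds for bounded weights and bounded activations. Koiran and Sontag \cite{ks} construct particular smooth networks whose VC dimension is quadratic in $W$. Like them, we emulate simpler neurons by rescaling a smooth one.

Ou and B\"olcskei \cite{ob} prove tight covering bounds for fully connected ReLU networks on a bounded domain; see also Deng et al.\ \cite{deng}. Grillo and Mont\'ufar \cite{gm} determine the functional dimension of layered ReLU networks whose input and hidden widths are at least two.

Telgarsky \cite{telgarsky} and Chatziafratis et al.\ \cite{cnpw} use iterated unimodal maps to produce oscillations. Our use of the dip follows this idea, together with the conjugacy between the quadratic map and the tent map \cite{uvn}. Our tree decompositions are variants of the heavy path decomposition \cite{st}.

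\section{Preliminary}\label{sec:prelim}

Write $(a)_+=\max(a,0)$ and $\clip(a)=\max(-1,\min(a,1))$. Let $\cH$ be a class of functions $\R^d\to\R$, and let $\eps,\gamma\in(0,1]$.

The \emph{covering number} $\cN(\cH,\eps,n)$ is the largest number of $\ell_\infty$ balls of radius $\eps$ needed to cover $\{(\clip f(x_i))_{i\le n}:f\in\cH\}$, as the sample $x_1,\dots,x_n$ ranges over $\R^d$.

The \emph{margin dimension} $\dim_\gamma\cH$ is the largest $n$ for which there are points $x_1,\dots,x_n$ such that every $y\in\{\pm1\}^n$ has an $f\in\cH$ with $y_if(x_i)\ge\gamma$ for all $i$. By these definitions,
\begin{equation}\label{eq:pack}
\cN(\cH,\eps,n)\ge 2^{\min(n,\dim_\gamma\cH)}\qquad\text{if }\eps<\gamma .
\end{equation}

The \emph{ramp risk} $\mathcal R_\gamma(f)$ is the expectation of $\min(1,(1-yf(x)/\gamma)_+)$, and $\hat{\mathcal R}_\gamma(f)$ is its empirical version. We use three published results.

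\begin{lemma}[Warren's bound; see \cite{ab}, Theorem 8.3]\label{lem:warren}
Let $p_1,\dots,p_M$ be polynomials of degree at most $D\ge1$ in $Q$ variables, where $1\le Q\le M$. The vector $(\mathbf 1[p_i>0])_{i\le M}$ takes at most $2(2eMD/Q)^Q$ values.
\end{lemma}

In particular, it takes at most $(11MD)^Q$ values, and this weaker bound also holds when $Q>M$.

\begin{lemma}[Rademacher bound with Massart's lemma; see \cite{mohri}, Chapter 3]\label{lem:margin}
With probability at least $1-\delta$ over an i.i.d.\ sample of size $n$, every $f\in\cH$ satisfies
\[
\Pr\{yf(x)\le0\}\le\hat{\mathcal R}_\gamma(f)+\frac{2\eps}{\gamma}+2\sqrt{\frac{2\log\cN(\cH,\eps,n)}{n}}+3\sqrt{\frac{\log(2/\delta)}{2n}} .
\]
\end{lemma}

\begin{lemma}[see \cite{dl} and \cite{ab}, Chapter 5]\label{lem:minimax}
Fix $D$ points, a sample size $n\ge D$ and a learning rule. For some distribution of labelled examples on these points, the expected error of the rule exceeds the error of the best labelling by at least $c\sqrt{D/n}$, where $c>0$ is universal.
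\end{lemma}

\section{Stem-Vine Framework}\label{sec:framework}

We use the terminology of \cite{hlt}, but we work with individual neurons and allow the stem to be any graph. A vine that has trainable weights can then be regarded as part of the stem.

A \emph{stem} is a finite directed acyclic graph $G$ with $W\ge1$ edges, no parallel edges and a unique sink $o$. Its sources are the inputs, and an input $u$ outputs a coordinate $z_u$ of $x\in\R^d$. Every other node $v$ computes
\[
a_v=b_v+\sum_{u\to v}w_{uv}z_u,\qquad z_v=\sigma(a_v),
\]
except that the sink has no activation and outputs $f(x)=a_o$. We call $a_v$ and $z_v$ the \emph{signals} of $v$. The \emph{height} $h(v)$ is the number of edges of a longest path from $v$ to $o$. Thus $W\le\Psi(G)\le W^2$. Throughout,
\[
\ell=1+\lfloor\log_2W\rfloor .
\]

An \emph{identity vine} adds a signal of a node $u$, with the fixed coefficient $1$, to a signal of a non-input node $v$ with $h(v)<h(u)$. This includes every connection that skips over a path of the stem, whether it is attached before or after an activation. For a set $I$ of identity vines, $\cH(G,I,B)$ denotes the class of functions obtained with all $|w_{uv}|\le B$ and arbitrary biases. We write $\cH(G,B)$ when $I$ is empty.

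A \emph{rectifier} is a Lipschitz function $\sigma$ that satisfies
\begin{equation}\label{eq:tail}
|\sigma(a)-(a)_+|\le Ce^{-c|a|}\qquad(a\in\R).
\end{equation}
It \emph{has a dip} if, in addition, it is infinitely differentiable, $\sigma''$ is bounded, and $\sigma'(a_*)=0\ne\sigma''(a_*)$ at some point $a_*$. ReLU and softplus are monotone rectifiers. GELU, SiLU and Mish have dips, near $-0.75$, $-1.28$ and $-1.19$ respectively. The letters $C$ and $c$ denote positive constants that depend only on $\sigma$ and may change from line to line.

\section{Generalization Bound}\label{sec:results}

We first state the upper and lower bounds on the hypothesis complexity. We then draw their consequences for identity vines and for generalization.

\subsection{Covering Bound for Networks with Residuals}

\begin{theorem}[Covering Bound]\label{thm:upper}
Let $\sigma$ be a rectifier. For every stem $G$, every set $I$ of identity vines and every $B\ge1$,
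\[
\log\cN(\cH(G,I,B),\eps,n)\le C\,\Psi(G)\log\frac{2nBW}{\eps},
\qquad
\dim_\gamma\cH(G,I,B)\le C\,\Psi(G)\log\frac{2BW}{\gamma}.
\]
\end{theorem}

The parameters cannot simply be rounded to a grid, because the signals are unbounded. Nor can Lemma \ref{lem:warren} be applied directly, because $\sigma$ need not be piecewise polynomial. The proof, in Section \ref{sec:upper}, writes each signal as an unbounded piecewise polynomial plus a bounded deviation, and it rounds only the deviation.

\subsection{Lower Bound for Every Architecture}

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Let $\sigma$ be a rectifier with a dip. For every stem $G$,
\[
\dim_1\cH(G,2)\ge c\,\Psi(G)/\ell^6 .
\]
Consequently, $\log\cN(\cH(G,B),\eps,n)\ge c\,\Psi(G)/\ell^6$ whenever $B\ge2$, $\eps<1$ and $n\ge\Psi(G)$.
\end{theorem}

The proof occupies Sections \ref{sec:read}--\ref{sec:lower}. For example, a fully connected network of width $w$ and depth $L$ has complexity $\widetilde\Theta(w^2L^2)$, even when $w=1$. The theorem applies equally to any pruned version of it.

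\begin{remark}
The proof of Theorem \ref{thm:upper} never uses the bound on the weights that leave the inputs. If those weights are unrestricted, both theorems hold for data in the unit ball, by rescaling. In particular, with unrestricted weights, every GELU architecture has VC dimension at least $c\Psi/\ell^6$ on the unit ball.
\end{remark}

\subsection{The Cost of Identity Vines}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $B\ge2$ and $\gamma\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\sigma$ is a rectifier with a dip, then for every $G$ and $I$,
\[
\dim_\gamma\cH(G,I,B)\le C\,\ell^6\log\frac{2BW}{\gamma}\cdot\dim_\gamma\cH(G,B).
\]
\item[(b)] If $\sigma$ is a monotone rectifier and $L\ge3$, there are a stem $G$ with $2L+1$ edges and a set $I$ of $L$ identity vines such that
\[
\dim_\gamma\cH(G,B)\le2,\qquad \dim_\gamma\cH(G,I,B)\ge\lfloor(L-3)/4\rfloor^2 .
\]
\end{enumerate}
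\end{theorem}

The proofs explain the cross-influence between stem and vines in this setting. A weight contributes many bits of complexity when its signal can be folded many times on the way to the output. A path of monotone neurons cannot fold a signal, and a vine supplies the missing ability. A neuron with a dip folds by itself, so the stem already comes close to the upper bound.

\subsection{Optimal Generalization Bound}

\begin{theorem}[Generalization Bound]\label{thm:gen}
Let $\sigma$ be a rectifier, $B\ge2$ and $\gamma\in(0,1]$. With probability at least $1-\delta$, every $f\in\cH(G,I,B)$ satisfies
\[
\Pr\{yf(x)\le0\}\le\hat{\mathcal R}_\gamma(f)+C\sqrt{\frac{\Psi(G)\log(2nBW/\gamma)+\log(2/\delta)}{n}} .
\]
Conversely, suppose that $\sigma$ has a dip and $n\ge\Psi(G)$. For every learning rule there is a distribution on which its expected error is at least
\[
\inf_{f\in\cH(G,B)}\mathcal R_\gamma(f)+\frac{c}{\ell^3}\sqrt{\frac{\Psi(G)}{n}} .
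\]
\end{theorem}

\subsection{Practical Implementation}

The number $\Psi$ is computed by one backward pass over the graph. It shows that a weight is charged for its distance to the output, regardless of whether it sits on the main branch or on a side branch. The theorems also delimit the role of weight control in this worst-case setting. The guarantee needs no control of the biases, and reducing $B$ from a polynomial in $W$ to $2$ gains at most a polylogarithmic factor.

\section{Proofs}\label{sec:proofs}

We begin with the upper bound. We then develop the three parts of the lower bound: reading bits from a number, storing numbers in edges, and storing numbers in long paths. The remaining theorems are proved at the end.

\subsection{Proof of the Covering Bound}\label{sec:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $n$ sample points. Let $Q_j$ be the number of biases and incoming weights of the nodes of height at least $j$. Then
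\begin{equation}\label{eq:Q}
\sum_{j\ge0}Q_j\le2\Psi,\qquad \sum_{t=1,2,4,\dots}tQ_t\le4\Psi .
\end{equation}
A signal receives at most $W$ weighted terms and $4W$ vines. Put $\Gamma=C_\sigma BW\ge4$, with $C_\sigma$ large. If the non-input signals above some height change by at most $\eta$, then the signals at that height change by at most $\Gamma\eta$.

We process the blocks of heights $[t,2t)$, for $t$ a power of two, from the highest block down to $t=1$. We maintain a partition of the parameter set into cells. On each cell, and for each sample point, every processed signal is assigned a polynomial of degree at most $W$ in the parameters of the processed nodes. The \emph{hybrid} network uses these polynomials for the processed signals and computes all the others by the true rules. Initially the hybrid is the true network. The inputs always keep their true values.

Consider the block $[t,2t)$, and set $\delta=\eps\Gamma^{-4t}$. Let the \emph{proxy} be the current hybrid with $\sigma$ replaced by $(\cdot)_+$ in this block. Mark its signals with a bar. We refine the partition in two steps.

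(1) For $j=2t-1,\dots,t$ in turn, split each cell according to the signs of all $\bar a_v$ with $h(v)=j$. At that moment these are at most $nW$ polynomials in $Q_j$ variables. Their degree grows by at most one per height, so it is at most $W$. By Lemma \ref{lem:warren}, the number of cells is multiplied by at most $(11nW^2)^{Q_j}$. Afterwards all proxy signals in the block are polynomials on each cell.

(2) In a single further split, compare each $\bar a_v$ in the block with all multiples of $\delta$ in $[-2/\delta,2/\delta]$, and compare each weight between two non-input nodes of the block with all multiples of $\delta$ in $[-B,B]$. This multiplies the number of cells by at most $(CnBW^2/\delta^2)^{Q_t}$.

For a signal $s$ in the block, let $e(s)$ be its hybrid value minus its proxy value. Above the block, and at the inputs, $e=0$. Each $e(a_v)$ is a weighted sum of higher deviations, and
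\[
e(z_v)=D\bigl(\bar a_v,e(a_v)\bigr)+\text{(deviations carried by vines)},\qquad D(a,e)=\sigma(a+e)-(a)_+ .
\]
Since $|D(a,e)|\le|e|+C$, induction gives $|e(s)|\le\Gamma^t$.

The function $D$ is Lipschitz. By \eqref{eq:tail}, it equals $e\,\mathbf 1[a>0]+O(\delta)$ when $|a|\ge1/\delta$ and $|e|\le\Gamma^t$. On a cell, each weight compared in step (2) varies by at most $\delta$. Each $\bar a_v$ either varies by at most $\delta$, or keeps its sign and has modulus at least $1/\delta$. Hence the largest oscillation $\omega_j$ of a deviation on a cell, over the first $j$ heights of the block, satisfies
\[
\omega_0=0,\qquad \omega_{j+1}\le\tfrac12\Gamma(\omega_j+\delta\Gamma^t).
\]
Therefore $\omega_t\le\delta\Gamma^{2t}$.

Assign to each signal of the block its proxy polynomial plus the value of its deviation at one fixed point of the cell. The output of the hybrid changes by at most $\delta\Gamma^{3t}\le\eps/(4t)$. When all blocks have been processed, the output is a polynomial on each cell and is within $\eps/2$ of $f$. A last split compares it with a grid of spacing at most $\eps/2$ on $[-1,1]$. Each cell now needs only one ball of the cover. By \eqref{eq:Q}, the logarithm of the number of cells is at most
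\[
C\sum_jQ_j\log\frac{2nW}{\eps}+C\sum_{t=1,2,4,\dots}Q_t\Bigl(\log\frac{2nBW}{\eps}+t\log\Gamma\Bigr)\le C\Psi\log\frac{2nBW}{\eps}.
\]

If $n\le\dim_\gamma\cH(G,I,B)$, then \eqref{eq:pack} with $\eps=\gamma/2$ gives $n\le C\Psi\log(4nBW/\gamma)$. Since $\Psi\le W^2$, the second inequality follows.
\end{proof}

\subsection{Reading Bits along a Path}\label{sec:read}

In Sections \ref{sec:read}--\ref{sec:lower}, $\sigma$ has a dip. We use two conventions.

First, an edge that is not mentioned has weight zero. Second, any hidden node may be declared \emph{linear}. Indeed, $\sigma(a+M)-M\to a$ uniformly on bounded sets as $M\to\infty$, and the constant $-M$ can be absorbed into the biases of the out-neighbours. Our final construction has finitely many points and labellings, and its margin is strictly greater than $1$. So a finite $M$ suffices.

It follows that a path with weights in $[-2,2]$ can compute $u\mapsto A\sigma(A'u+b)+b'$ using $O(\log(2+|A|+|A'|))$ nodes.

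\begin{lemma}[A Nearly Uniform Fold]\label{lem:fold}
For $0<\delta\le1/2$ there is a map $\varphi(u)=A\sigma(A'u+b)+b'$, with $|A|\le C/\delta^2$ and $|A'|\le1$, such that $\varphi(\pm1)=1$ and
\[
\varphi(\cos\alpha)=\cos g(\alpha)\qquad(0\le\alpha\le\pi).
\]
Here $g$ is continuous and has two monotone pieces. Each piece maps onto $[0,\pi]$, and $2-\delta\le|g'|\le2+\delta$ in its interior.
\end{lemma}

\begin{proof}
Near $a_*$ we can write $\sigma(a)-\sigma(a_*)=\frac12\sigma''(a_*)\chi(a)^2$, where $\chi$ is smooth, $\chi(a_*)=0$ and $\chi'(a_*)=1$. For small $\eta>0$, let $\iota$ be the increasing affine map from $[-1,1]$ onto $\chi^{-1}[-\eta,\eta]$, and put $\psi=\chi\circ\iota/\eta$. Then $\psi(\pm1)=\pm1$ and $\psi''=O(\eta)$, so $\psi'=1+O(\eta)$. Define
\[
\varphi(u)=\frac{4\bigl(\sigma(\iota(u))-\sigma(a_*)\bigr)}{\sigma''(a_*)\eta^2}-1,
\]
which equals $2\psi(u)^2-1$ on $[-1,1]$. If $u=\cos\alpha$ and $\psi(u)=\cos\tilde\alpha$, then $\varphi(u)=\cos2\tilde\alpha$. By the mean value theorem, $1\pm\psi(u)=(1\pm u)(1+O(\eta))$. Hence
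\[
\frac{d\tilde\alpha}{d\alpha}=\psi'(u)\sqrt{\frac{1-u^2}{1-\psi(u)^2}}=1+O(\eta).
\]
Take $g=2\min(\tilde\alpha,\pi-\tilde\alpha)$ and $\eta=c\delta$.
\end{proof}

Powers of $\varphi$ and $g$ denote iterates. The map $g^N$ has $2^N$ monotone pieces, and each of them maps onto $[0,\pi]$.

\begin{lemma}[Reading Lemma]\label{lem:read}
Let $m\ge1$ and $N=12m$. Take $\varphi$ from Lemma \ref{lem:fold} with $\delta=1/N$, and put $\xi_j=-1+64^{-2j}$. For every $s\in\{\pm1\}^m$ there is $y\in[0,64^{-2m}]$ such that $s_j\varphi^N(\xi_j+y)\ge1/2$ for $j=1,\dots,m$.
\end{lemma}

\begin{proof}
We have $\varphi^N(\xi_j+y)=\cos G_j(y)$, where $G_j(y)=g^N(\arccos(\xi_j+y))$. On the given range of $y$, the derivative of $\arccos(\xi_j+y)$ has modulus in $[64^j/2,64^j]$. Also $|(g^N)'|\in[2^{N-1},2^{N+1}]$. Put $v_j=2^N64^j$. Then $G_j$ moves with speed in $[v_j/4,2v_j]$ and turns only at $0$ and $\pi$.

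On an interval of length at least $8\pi/v_j$, the function $G_j$ therefore traverses all of $[0,\pi]$. So $s_j\cos G_j\ge1/2$ on a subinterval of length at least $\pi/(6v_j)$, which exceeds $8\pi/v_{j+1}$. The initial interval has length $2^{-N}\ge8\pi/v_1$. Choose nested intervals for $j=1,\dots,m$.
\end{proof}

\subsection{Storing Numbers in Edges}\label{sec:edges}

Fix a height $h_0$ and a nonempty set $R$ of non-input nodes of that height, called \emph{roots}. Let $H$ be the subgraph on the nodes of height at least $h_0$, with a fixed topological order. It contains all in-neighbours of its nodes. The roots have no out-neighbours in $H$, and we declare them linear. Let $U$ be the set of non-input nodes from which a root can be reached, including the roots.

Each root $r$ will deliver a value $u_r$. We say that these values provide \emph{$K$ registers of precision $\eta$} if there are roots $r_1,\dots,r_K$, possibly repeated, with the following property. For any finite sets $\Xi,Y\subset[-2,2]$ there are inputs $x_{k,\xi}$, for $k\le K$ and $\xi\in\Xi$, such that for each $y\in Y^K$ some biases and some weights in $[-2,2]$ give
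\begin{equation}\label{eq:register}
|u_{r_k}(x_{k,\xi})-\xi-y_k|\le\eta,\qquad |u_r(x_{k,\xi})|\ge1\quad(r\ne r_k)
\end{equation}
for all $k$ and $\xi$.

A \emph{carrier set} is a set $\cC$ with $R\subset\cC\subset U$ in which every non-root has an out-neighbour in $\cC$. Choosing one such out-neighbour as its \emph{parent} turns $\cC$ into a forest of trees $T_r$, $r\in R$. The \emph{subtree} of $v$ consists of $v$ and the nodes that reach $v$ by parent edges. A \emph{cut edge} is an edge that enters $\cC$ from outside.

\begin{lemma}[Edge Storage]\label{lem:edges}
Let $\cC$ be a carrier set, and let $k_v$ be the number of cut edges entering $v$. For every $\eta>0$, the outputs of the roots provide $K$ registers of precision $\eta$, where
\[
K\ge\frac14\sum_{v\in\cC}(k_v-1)_+
\qquad\text{and}\qquad
K\ge\#\{u\notin\cC:u\text{ has an edge into }\cC\}.
\]
\end{lemma}

\begin{proof}
Fix a forest on $\cC$. Repeatedly remove from $\cC$ any non-root leaf with $k_v=0$. This decreases neither bound, and afterwards the subtree of each non-root receives a cut edge. We first work with ReLU and linear nodes and with unrestricted weights.

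\emph{(1) The form of the network.} The input moves along a curve parametrized by $\tau\ge0$. Each node $u$ of $H$ outside $\cC$ will output $(\tau-p_u)_+$ for a \emph{knot} $p_u>0$. For the input nodes, this defines the curve. Parent edges have weight $1$. Each node of $\cC$ is either linear or a \emph{gate}, which outputs $\max(a_v,0)$ or $\min(a_v,0)$. The second kind is a ReLU whose bias, incoming weights and outgoing weights are negated.

Call a cut edge $u\to v$, with $v\in T_r$, \emph{last} if $v$ is the last out-neighbour of $u$ in $T_r$. Otherwise call it \emph{free}. No free edge enters a root. As \emph{coordinates} we use:
\begin{itemize}
\item the weights of the free edges and the biases of the gates;
\item the total weight $c_{ur}$ of the edges from $u$ to $T_r$, whenever there is such an edge;
\item the total bias $c_r$ of $T_r$.
\end{itemize}
These determine the weights of the last edges and the biases of the roots. Other biases in $\cC$ are zero. The output of the root $r$ is then
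\begin{equation}\label{eq:root}
s_r(\tau)=c_r+\sum_uc_{ur}(\tau-p_u)_++\sum_{\text{gates }v\in T_r}\bigl(z_v(\tau)-a_v(\tau)\bigr).
\end{equation}
Thus a free weight affects $s_r$ only where some gate is switched off.

\emph{(2) Creating zeros.} Start with $c_r=1$ and treat the nodes in topological order. The coordinates $c_{ur}$ are chosen at $u$. The free weights entering $v$ and the bias of $v$ are chosen at $v$. During this process, $s_r$ denotes the sum of the terms of \eqref{eq:root} introduced so far. We record certain zeros of the functions $s_r$, none of which is a knot, and we maintain three properties:
\begin{enumerate}
\item[(i)] for each gate, $a_v$ has finitely many zeros, and $z_v=a_v$ for large $\tau$;
\item[(ii)] no $s_r$ vanishes at a knot;
\item[(iii)] the chosen free weights and numbers $c_{ur}$ are linearly independent over $\mathbb Q$.
\end{enumerate}
For large $\tau$, the slope of a treated non-root of $\cC$ is the total weight of the cut edges entering its subtree. This is a nontrivial integer combination of the chosen coordinates, so it is nonzero by (iii). Similarly, each $s_r$ eventually equals $1$ or has a nonzero slope.

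\emph{A node $u\notin\cC$.} Choose $p_u$ to exceed, by more than $1$, all earlier knots, recorded zeros and zeros of gates. Take it large enough for (ii) to hold. If $u$ is not an input, take an in-neighbour $w$, and let $\mu\ne0$ be the eventual slope of $z_w$. For large $p_u$, the function $(z_w(\tau)-z_w(p_u))/\mu$ is negative on $[0,p_u)$ and equals $\tau-p_u$ on $[p_u-1,\infty)$. We use it as $a_u$. By continuity, the same recipe gives exactly the same output $(\tau-p_u)_+$ after any sufficiently small change of the coordinates.

For each tree $T_r$ that receives an edge from $u$, choose $c_{ur}$, respecting (iii), so that the new eventual slope of $s_r$ has the sign opposite to $s_r(p_u)$. Record the zero of $s_r$ in $(p_u,\infty)$. This gives one zero for each last edge.

\emph{A node $v\in T_r$ with $f$ free edges.} If $f\le1$, make $v$ linear and respect (iii). Otherwise, let $q_1<\dots<q_f$ be the knots of the tails of these edges. Among the knots of even index, there is a nonempty set $Z$ of at least $(f-1)/4$ on which $s_r$ has the same sign. Suppose that this sign is negative, and let $z_v=\max(a_v,0)$. The other case is symmetric and uses $\min$.

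The span of $1$ and the functions $(\tau-q_i)_+$ consists of the continuous functions that are constant up to $q_1$ and bend only at the $q_i$. Their values at the $q_i$ and their final slope are arbitrary. Let $F$ be the member that equals $0$ on $Z$, equals $1$ at the other $q_i$, and has final slope $1$. Then $F>0$ outside $Z$.

Let $J$ be the contribution to $a_v$ from the children and the last edges, which is already determined. Set
\[
a_v=J+MF-M',\qquad\text{where } M'>\max_{q\in Z}\bigl(J(q)-s_r(q)\bigr).
\]
For large $M$, the set $\{a_v\le0\}$ consists of one arbitrarily short interval around each $q\in Z$. We make these intervals avoid the other knots and all recorded zeros. We also arrange that, on the part of each interval strictly to the right of $q$, no earlier gate has a zero and the old $s_r$ is negative.

The new function $s_r+(-a_v)_+$ is affine on this right part. It is positive at $q$ and negative at the right endpoint. Record its zero there. Properties (i) and (ii) still hold. All these requirements are stable under small changes of the new weights, so we can also secure (iii).

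Let $\tau_1,\dots,\tau_K$ be the recorded zeros, and let $r_1,\dots,r_K$ be their roots. Their number satisfies both bounds of the lemma.

\emph{(3) The zeros move independently.} Near $\tau_k$ and near the chosen coordinates, all terms of \eqref{eq:root} introduced after $\tau_k$ was recorded vanish identically. So $s_{r_k}$ is smooth there, it has a nonzero derivative in $\tau$, and it does not depend on later coordinates. The Jacobian of $(s_{r_k}(\tau_k))_k$ with respect to the coordinates is therefore block triangular.

The diagonal block of a node $u\notin\cC$ is a diagonal matrix with entries $\tau_k-p_u\ne0$. At a gate $v$, take $q\in Z$, and perturb $a_v$ by the member of the span that is $1$ at $q$, is $0$ at the other $q_i$, and has final slope $0$. Among the zeros recorded at $v$, this changes the value of $s_r$ only at the one next to $q$. Every diagonal block thus has full row rank, and the Jacobian has rank $K$.

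Now perturb the numbers $c_r$ independently by small uniform amounts, and let $\tau_k$ follow the zero of $s_{r_k}$. The new $\tau_k$ depends only on $c_{r_k}$. Almost surely, therefore, $s_r(\tau_k)\ne0$ for all $r\ne r_k$. The rank remains $K$.

\emph{(4) Registers.} Let $x_{k,\xi}$ be the point of the curve at time $\tau_k+\eps\xi/\partial_\tau s_{r_k}(\tau_k)$. Given $y$, move the coordinates by $\eps$ times a vector that the Jacobian maps to $y$. Put $u_r=s_r/\eps$. As $\eps\to0$, we have $u_{r_k}(x_{k,\xi})\to\xi+y_k$, and $|u_r(x_{k,\xi})|\to\infty$ for $r\ne r_k$. Fix $\eps$ so that \eqref{eq:register} holds strictly for the finitely many $k$, $\xi$ and $y$.

Finally, multiply the signals of every node $v$, inputs included, by $\Lambda^{h(v)-h_0}$. This multiplies each weight by at most $1/\Lambda$ and leaves the roots unchanged. Every ReLU that affects a root has height greater than $h_0$, and $\sigma(\Lambda a)/\Lambda\to(a)_+$ uniformly. For large $\Lambda$, all weights lie in $[-2,2]$, and \eqref{eq:register} survives the replacement of ReLU by $\sigma$.
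\end{proof}

To find a good carrier set, we use one particular forest on $U$. The parent of each non-root is its \emph{last} out-neighbour in $U$. The \emph{level} of a node is $\lfloor\log_2(\text{size of its subtree})\rfloor$, which lies in $\{0,\dots,\ell-1\}$. A node has at most one child of its own level. Hence the nodes of each level form paths, which we call \emph{strands}. The subtree of a path in the forest means the subtree of its last node. Distinct strands of the same level have disjoint subtrees.

\begin{lemma}\label{lem:cut}
The outputs of the roots provide $K$ registers of any precision in each of the following cases.
\begin{enumerate}
\item[(a)] Some set $S\subset U$ has total in-degree $E\ge10\ell|S|$. Then $K\ge E/(32\ell)$.
\item[(b)] There are $M$ non-roots of $U$ with pairwise disjoint subtrees. Then $K\ge M$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (b), delete these subtrees from $U$. What remains is a carrier set that contains the parents of the $M$ nodes. Apply the second bound of Lemma \ref{lem:edges}.

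For (a), choose a level uniformly at random. For each strand of that level, independently with probability $1/2$, delete all non-roots of its subtree. What remains is a carrier set.

Consider an edge $u\to v$ with $v\in S$. If $u$ is an input, the edge is cut with probability at least $1/2$. Otherwise $u\in U$, and we call the edge \emph{bad} if $v$ lies in the subtree of the strand of $u$. An edge that is not bad is cut with probability at least $1/(4\ell)$.

Two in-neighbours $u<u'$ of $v$ cannot lie on one strand, because this would give $v\le\operatorname{parent}(u)\le u'<v$. Thus $v$ receives at most one bad edge from each level. Some outcome therefore has at least $(E-\ell|S|)/(4\ell)$ cut edges entering $S$. Lemma \ref{lem:edges} gives $K\ge(E-5\ell|S|)/(16\ell)\ge E/(32\ell)$.
\end{proof}

\subsection{Storing Numbers in Long Paths}

Lemma \ref{lem:cut} gives little when the graph consists mainly of long paths. In that case we store the numbers in biases, using the dip once more.

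\begin{lemma}[Path Storage]\label{lem:threads}
Let $\nu\ge\max(\ell,\nu_0)$, where $\nu_0$ depends only on $\sigma$. Let $P_1,\dots,P_M$ be paths of the forest on $U$ with pairwise disjoint subtrees. Suppose that all their nodes lie within $\nu$ consecutive heights greater than $h_0$. After a path of at most $C\nu$ nodes is attached to each root, the ends of the attached paths provide at least $\sum_i(\lfloor|P_i|/2\rfloor-2)$ registers of precision $2^{-\nu}$. Here $|P_i|$ is the number of nodes of $P_i$.
\end{lemma}

\begin{proof}
Call the paths $P_i$ \emph{threads}. Call a quantity \emph{moderate} if its norm is at most $2^{C\nu}$. In particular, $W$ is moderate. Finitely many constants $C$ are chosen in succession below, and $\nu_0$ is chosen last.

\emph{(1) One thread.} The derivative $\sigma'$ is negative on some interval. By Sard's theorem, there is a point $b_-$ such that $d_-=\sigma'(b_-)<0$ and $\sigma(b_-)$ is a regular value. Let $b_+$ be the largest point with $\sigma(b_+)=\sigma(b_-)$. Then $b_+>b_-$ and $d_+=\sigma'(b_+)>0$.

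By \eqref{eq:tail} and the bound on $\sigma''$, we have $\sigma'\to1$ at $+\infty$. Choose $b_0\ge b_+$ with $\sigma'\ge1/2$ on $[b_0,\infty)$. Then choose $\beta\in(0,1]$ with $\beta(|\sigma(b_0)|+|\sigma(b_-)|)\le b_+-b_-$.

A thread with $L\le\nu$ nodes, input $\zeta$ and parameters $\theta=(\theta_2,\dots,\theta_L)\in[-1,1]^{L-1}$ computes
\[
a_1=\zeta,\qquad a_2=b_-+\beta\sigma(a_1)+\theta_2,\qquad a_{i+1}=b_-+\beta\bigl(\sigma(a_i)-\sigma(b_-)\bigr)+\theta_{i+1}\quad(i\ge2),
\]
and it outputs $\sigma(a_L)$. We also consider two idealized modes. A \emph{waiting} thread has $\sigma(a_1)$ replaced by $0$. At $\theta=0$ it has $a_i=b_-$ for all $i\ge2$. A \emph{finished} thread has every $\sigma(a_i)$ replaced by $a_i$, so it is affine in $(\zeta,\theta)$.

Set $\theta=0$. For each $2\le k\le L$, solving the recursion backwards gives a moderate $\zeta_k$ for which
\[
a_1,\dots,a_{k-1}\ge b_0,\qquad a_k=b_+,\qquad a_{k+1}=\dots=a_L=b_- .
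\]
This is possible because each step maps $b_0$ to at most $b_+$ and has slope at least $\beta/2$ on $[b_0,\infty)$. If $L-k$ is even, the derivative of the output in $\zeta$ at $\zeta_k$ is positive and at least $2^{-C\nu}$.

The derivative of the output in $\theta_i$ is $\beta^{L-i}\prod_{j\ge i}\sigma'(a_j)$. Let $A_k$, $A_{\rm w}$ and $A_{\rm f}$ be the gradients in $\theta$, at $\theta=0$, for the input $\zeta_k$, the waiting mode and the finished mode. The $i$-th entry of $A_k-A_{\rm w}$ vanishes for $i>k$. For $i=k$ it equals $(\beta d_-)^{L-k}(d_+-d_-)$. For $i<k$, its modulus is at most $C^{k-i}$ times that of the $k$-th entry. By forward substitution, the map
\[
\theta\mapsto y=\bigl(\langle A_k-A_{\rm w},\theta\rangle\bigr)_{2\le k\le L}
\]
has a moderate inverse.

We impose $\langle A_{\rm w},\theta\rangle=\langle A_{\rm f},\theta\rangle=0$. These are at most two independent linear equations in $y$. Cramer's rule, applied with a largest maximal minor, expresses at most two coordinates of $y$ through the others, with coefficients in $[-1,1]$. Among the other coordinates, keep those with $L-k$ even and set the rest to zero. At least $\lfloor L/2\rfloor-2$ coordinates $y_k$ are kept. The vector $\theta$ is a moderate linear function of them, and $\langle A_k,\theta\rangle=y_k$.

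\emph{(2) Wiring the threads together.} Set every input equal to $\tau$. Nodes outside the threads are linear. The nodes on the routes from the ends of the threads to the roots add up the thread outputs along parent edges. Since the subtrees are disjoint, no such route passes through another thread. Thus $s_r$ is the sum of the outputs of the threads in $T_r$. Every remaining non-root copies one of its in-neighbours. So each non-root outputs either $\tau$ or a nonempty sum of outputs of nodes from distinct threads.

Number the threads in the topological order of their first nodes, and put $p_i=i\Delta$, with $\Delta$ chosen below. The first node of thread $i$ reads one in-neighbour, whose value involves only earlier threads. When those are finished, this value is affine in $\tau$, with a slope $\mu>0$ that does not depend on their parameters. Give the edge the weight $\min(1,1/\mu)$. Choose the bias, as a function of the earlier parameters, so that in this situation
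\[
\zeta=\lambda_i(\tau-p_i),\qquad\lambda_i=\min(1,\mu).
\]
A directed path contains at most $\nu$ thread nodes, and each of them reduces a lower bound on the slope by at most the factor $\beta$. Hence $\lambda_i\ge\beta^\nu$.

Let \emph{zone $i$} be the interval $|\tau-p_i|\le Z$, where $Z=1+\beta^{-\nu}\max|\zeta_k|$ and the maximum is over all threads. In zone $i$, idealize the earlier threads as finished and the later ones as waiting. The preactivations in a finished thread are then at least $\beta^{2\nu}(\Delta-Z)-C\nu$.

Now consider a waiting thread $j>i$. A node of a thread $j'<j$, whose slope when finished is $\mu'$, has value at most $\mu'(\tau-p_{j'})_++2^{C\nu}$. The bias of thread $j$ subtracts from it the amount $\mu'(p_j-p_{j'})+O(\nu)$. Since $(p_j-p_{j'})-(\tau-p_{j'})_+\ge\Delta-Z$, the input of thread $j$ is at most $-\beta^\nu(\Delta-Z)+2^{C\nu}$. The same bound holds if thread $j$ reads $\tau$ itself.

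None of these constants depends on $\Delta$. We can therefore fix a moderate $\Delta$ for which all the finished preactivations are at least $2^\nu$ and all the waiting inputs are at most $-2^\nu$. By \eqref{eq:tail}, the true and idealized values of $s_r$ differ by at most
\begin{equation}\label{eq:ideal}
(CW)^{\nu+1}e^{-c2^\nu}.
\end{equation}
For $\nu\ge\nu_0$, this is negligible even after multiplication by any moderate factor used below. From now on we work with the idealized values.

Collect the kept coordinates of all threads into $y\in\R^K$. Let $r_k$ be the root of the $k$-th coordinate, and let $\tau_k$ be the time in the corresponding zone at which its thread receives the input chosen in (1). On each zone, and for $\|y\|\le2^{-C\nu}$, the functions $s_r(\tau,y)$ have moderate $C^2$ norms. The two constraints remove the first-order effect of the parameters of the finished and waiting threads. Moreover, finished threads have positive slopes in $\tau$. Hence
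\[
\nabla_ys_{r_k}(\tau_k,0)=e_k,\qquad\partial_\tau s_{r_k}(\tau_k,0)\ge2^{-C\nu}.
\]
There are thus intervals $I_k\ni\tau_k$, of length $2^{-C\nu}$, with the following property. For any points $\tau_k'\in I_k$, the matrix of these gradients is within $1/2$ of the identity in operator norm, and the derivatives in $\tau$ are still at least $2^{-C\nu}$.

\emph{(3) Bringing the values to a common level.} Put $v_r=s_r/M_0+\omega_r$. Here $M_0$ is moderate and makes $|s_r/M_0|\le1/4$ on the zones, and the $\omega_r$ are independent and uniform on $[-1/4,1/4]$. Let $\Phi=\varphi^{N'}$, where $\varphi$ is the map of Lemma \ref{lem:fold} with $\delta=1/2$.

Every subinterval of $[-1,1]$ of length $2\pi(2/3)^{N'}$ contains a zero of $\Phi$. So, for a suitable $N'=O(\nu)$, the function $\Phi(v_{r_k}(\cdot,0))$ has a zero in $I_k$. Let $\tau_k'$ be its first zero there. It depends only on $\omega_{r_k}$.

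On $[-1,1]$ we have $|\Phi'|\ge1$ wherever $|\Phi|\le1/2$. Therefore, for $\kappa\le1/2$, the set $\{|\Phi|\le\kappa\}$ has measure at most $2^{N'+1}\kappa$ in $[-1,1]$. Take $\kappa=2^{-N'-3}W^{-2}$. By a union bound, the $\omega_r$ can be fixed so that
\[
|\Phi(v_r(\tau'_k,0))|>\kappa\qquad\text{for all $k$ and all }r\ne r_k .
\]

The functions $\Phi\circ v_r$ have moderate $C^2$ norms. At $(\tau_k',0)$, let $\mu_k$ be the derivative of $\Phi\circ v_{r_k}$ in $\tau$, and let the $k$-th row of the matrix $J$ be its gradient in $y$. Both $1/\mu_k$ and $J^{-1}$ are moderate.

Let $x_{k,\xi}$ be the input with $\tau=\tau_k'+\eps\xi/\mu_k$. For a target $y^*\in[-2,2]^K$, take $y=\eps J^{-1}y^*$, and put $u_r=\Phi(v_r)/\eps$. Taylor's theorem gives
\[
|u_{r_k}-\xi-y_k^*|\le\eps2^{C\nu},\qquad |u_r|\ge\kappa/\eps-2^{C\nu}\quad(r\ne r_k).
\]
For a sufficiently large but moderate $1/\eps$, these inequalities and \eqref{eq:ideal} imply \eqref{eq:register} with $\eta=2^{-\nu}$. The map $s_r\mapsto u_r$ is computed by a path of $O(\nu)$ nodes.
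\end{proof}

\subsection{Proof of the Lower Bound}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Every non-input node has $1\le h(v)+1\le W$. So there is a power of two $t$ such that the set $S$ of non-input nodes with $t\le h(v)+1<2t$ has total in-degree
\begin{equation}\label{eq:E}
E\ge\frac{\Psi}{2\ell t}.
\end{equation}
Let $C_0$ be a large constant, which is chosen last.

\emph{Case 1: $t<C_0\ell^2$.} Take the output as the only root. If $E\ge10\ell|S|$, apply Lemma \ref{lem:cut}(a). Otherwise, at least $E/(10\ell t)$ nodes of $S$ have the same height, and hence have disjoint subtrees. If this height is positive, apply Lemma \ref{lem:cut}(b). If it is zero, there is only one such node, and Lemma \ref{lem:edges} with $\cC=\{o\}$ gives at least one register.

In every case we obtain $K\ge E/(32\ell t)\ge c\Psi/\ell^6$ registers. With $\Xi=\{0\}$, $Y=\{\pm2\}$ and $\eta=1/2$, they shatter $K$ points with margin $3/2$.

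\emph{Case 2: $t\ge C_0\ell^2$.}

\emph{(1) Disjoint paths for reading.} Give each node other than $o$ an out-neighbour whose height is exactly one less. This defines a tree $T^*$. The \emph{mass} of a node is the total in-degree of the nodes of $S$ in its $T^*$-subtree. Put $q=\lfloor(t-3)/(2\ell)\rfloor$. For $i=1,\dots,2\ell$, let segment $i$ have top height $1+iq$ and bottom height $1+(i-1)q$. All these heights are strictly below those of $S$.

In each segment, every bottom node of positive mass selects a top node of largest mass in its subtree. A node of $S$ is \emph{served} in the segment if its path in $T^*$ passes through a selected node. If it is not served, the mass along its path at least doubles across the segment. The masses on this path lie between $1$ and $W$, so this happens fewer than $\ell$ times. Hence some segment serves a set $S'\subset S$ of total in-degree $E'\ge E/2$.

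Let the roots be the selected nodes of that segment. Then $S'\subset U$. Each root is followed in $T^*$ by a path of $q$ hidden nodes outside $H$. These paths are disjoint, since they end at different bottom nodes.

\emph{(2) Registers.} Put $\nu=\lfloor q/C_1\rfloor$ for a large constant $C_1$. If $E'\ge10\ell|S'|$, apply Lemma \ref{lem:cut}(a).

Otherwise, cover the heights of $S'$ by $\lceil t/\nu\rceil\le C\ell$ windows of $\nu$ consecutive heights. Some pair of a window and a level contains $N_0\ge|S'|/(C\ell^2)\ge cE/\ell^3$ nodes of $U$. These nodes form $M$ subpaths of strands, and the subtrees of these subpaths are disjoint. If $M\ge N_0/10$, apply Lemma \ref{lem:cut}(b) to their last nodes. If $M<N_0/10$, Lemma \ref{lem:threads} gives at least $N_0/2-5M/2\ge N_0/4$ registers.

In every case we obtain $K\ge cE/\ell^3$ registers of precision $\eta=2^{-\nu}$, using $O(\nu)$ nodes of each path.

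\emph{(3) Reading.} Put $m=\lfloor\nu/(C_2\ell)\rfloor$ for a large constant $C_2$. Take $N$, $\varphi$ and $\xi_1,\dots,\xi_m$ from Lemma \ref{lem:read}. Let $\Xi=\{\xi_1,\dots,\xi_m\}$, and let $Y$ contain one number from that lemma for each sign pattern.

We have $\clip(u)=1-(2-(u+1)_+)_+$. Replace each $(\cdot)_+$ by $\eta\sigma(\cdot/\eta)$, and call the result $\clip_\eta$. It differs from $\clip$ by at most $C\eta$ on all of $\R$. Let the rest of the path of the root $r$ compute $8\varphi^N(\clip_\eta u_r)$. This takes $O(\nu+N\log N)=O(\nu)$ nodes, so it fits if $C_1$ is large. Summing along $T^*$ with linear nodes gives
\[
f=8\Bigl(1+\sum_{r\in R}\bigl[\varphi^N(\clip_\eta u_r)-1\bigr]\Bigr).
\]

The Lipschitz constant of $\varphi^N$ on $\R$ is at most $(CN^2)^N\le2^{Cm\ell}$. If $C_2$ is large, its product with $C\eta$ is at most $1/(4W)$. Taking $C_0$ large ensures that $m\ge1$ and $\nu\ge\nu_0$. By \eqref{eq:register} and $\varphi^N(\pm1)=1$,
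\[
\bigl|f(x_{k,\xi_j})-8\varphi^N(\xi_j+y_k)\bigr|\le2 .
\]
Lemma \ref{lem:read} now shows that the $Km$ points $x_{k,\xi_j}$ are shattered with margin $2$. Since $m\ge ct/\ell^2$, inequality \eqref{eq:E} gives $Km\ge c\Psi/\ell^6$.

The bound on the covering number follows from \eqref{eq:pack}.
\end{proof}

\subsection{Proofs of the Dichotomy and the Generalization Bound}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
Part (a) follows from Theorems \ref{thm:upper} and \ref{thm:lower}, because $\dim_\gamma\cH(G,B)\ge\dim_1\cH(G,2)$.

For (b), let $G$ be the path $v_0\to u_1\to v_1\to\dots\to u_L\to v_L\to o$. It computes only monotone functions of one variable, so it cannot shatter three points. Add the vines from $z_{v_{i-1}}$ to $a_{v_i}$, and suppose first that $\sigma$ is ReLU. Large biases make the nodes $v_i$ linear on a bounded range. Each block can then apply any map $z\mapsto z+\beta(z-p)_+$ with $|\beta|\le2$.

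Let $K=\lfloor(L-3)/4\rfloor$ and $\theta_0,\dots,\theta_{K-1}\in[1,3/2]$. Consider the increasing map that is the identity on $(-\infty,0]$, has slope $\theta_k$ on $[k,k+\frac12]$, and has slope $2-\theta_k$ on $[k+\frac12,k+1]$. It fixes $0,\dots,K$. The ratios of its consecutive slopes lie in $[1/3,3]$, so $2K$ blocks compute it on $[0,K]$.

Next apply $2K+3$ blocks with $\beta=-2$ and $p=2^K,2^{K-1},\dots,2^{-K-2}$. They compute the distance to $P\mathbb Z$, where $P=2^{-K-1}$. At the point $k+2^jP$, with $0\le k<K$ and $1\le j\le K$, the result is
\[
P\operatorname{dist}(2^j\theta_k,\mathbb Z)=\tfrac P2\,T^j(2\theta_k-2),\qquad T(y)=\min(2y,2-2y).
\]
The tent map $T$ sends both $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. So $\theta_k$ can be chosen to put each of these $K$ values strictly on a prescribed side of $P/4$. Thus $K^2$ points are shattered with a positive margin.

Finally, multiply the inputs and biases by a large $\Lambda$. The margin is multiplied by $\Lambda$. Replacing ReLU by $\sigma$ changes the output by an amount that is bounded independently of $\Lambda$.
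\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
For the upper bound, combine Theorem \ref{thm:upper} with Lemma \ref{lem:margin} at $\eps=\gamma/n$. For the lower bound, take $D=\lceil c\Psi/\ell^6\rceil\le n$ points that are shattered with margin $1$. Under any distribution on these points, the error of each labelling equals the ramp risk of some $f\in\cH(G,B)$. Apply Lemma \ref{lem:minimax}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

For rectifiers with a dip, the graph quantity $\Psi$ determines the covering number, the margin dimension and the optimal generalization bound of every single-output architecture, up to logarithmic factors. It follows that identity vines are essentially free for these activations, as He, Liu and Tao proposed. The same statement fails for every monotone rectifier.

Several questions remain. The gap between the upper and lower bounds is seven logarithmic factors, and we do not know its true size. The dichotomy does not cover non-monotone activations that are not smooth or whose critical points are all degenerate. The lower bound uses very large inputs or, equivalently, very large weights on the edges that leave the inputs, together with large biases. Determining the complexity of every architecture when these are also bounded is a natural next step.

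\end{document}
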